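\documentclass[10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\LL}{\mathcal{L}}

\title{Limited Liability in a Large-Scale Principal-Agent Hierarchy:\\ A Fee-Schedule Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much profit the continuous-time hierarchy of Miller and Yang loses when no payment may be negative. Its $N$ players are taken to be identical and risk-neutral, with one common Brownian noise and a reservation utility $w>0$. For bounded efforts with a continuous cost, convex or not, the loss is $O(N^\theta)$ with an explicit $\theta<1$, even if each player must pay his subordinate out of his own compensation. With finitely many effort levels, every $\theta>0$ works. A flat team of the same players, paid on total output, loses order $N$. The upper bounds cover players who optimize up to an arbitrarily small tolerance and, more generally, any players who never settle for less than $w$ and never refuse a contract that can give them more. For unbounded efforts with quadratic cost, and with only the sign constraint on payments, the worst loss over this larger class has exact order $N^{(S-w)/(S+w)}$, where $S>w$ is the first-best surplus per player. Whether optimizing players attain this worst case is left open.
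\end{abstract}

\section{Introduction}

A principal who cannot observe the effort of a risk-neutral agent can still obtain the \emph{first best} by selling him the output for a fixed fee. The agent must then pay the principal when the output is low. \emph{Limited liability} forbids such payments, so in general the principal has to leave the agent a rent or accept less effort \cite{Sappington,Innes}. In a static model a high reservation utility can restore the first best \cite{Kim}. With Brownian output the difficulty persists, because incentives end once the agent's continuation value reaches its lower bound \cite{DeMarzo,Sannikov}. Bovo, De Angelis and Villeneuve \cite{Bovo} recently solved a finite-horizon problem of this type for one agent.

Miller and Yang \cite{MY} studied a chain
\[\text{Principal}\rightarrow P_N\rightarrow\cdots\rightarrow P_n\rightarrow P_{n-1}\rightarrow\cdots\rightarrow P_1\]
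in which each player contracts with the next, observes that player's output, and adds his own effort to it. Noise enters only at the bottom. With unrestricted payments, they reduce the chain to one aggregate agent with one continuation value. Hubert \cite{Hubert} extended continuous-time hierarchies to risk aversion and volatility control, again without limited liability. Delegation under moral hazard has been compared with centralization in static models with two agents \cite{Baliga,Macho}. For long chains, McAfee and McMillan \cite{McAfee} showed in a model of private information that limited liability makes rents accumulate from tier to tier.

We ask what limited liability costs in the hierarchy of \cite{MY} as $N$ grows. The contract of \cite{MY} gives identical players a common piece rate, so all of them would have to stop working when the bottom player's continuation value is exhausted. If the rates differ, each player instead designs a hidden subcontract against the responses of everyone below him, and the one-dimensional reduction no longer applies.

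Our idea is to bound the loss without solving these nested problems. We pay Player $n$ a piece rate and charge him a fee for it, with a markup on low rates. The markup does not exceed what the reservation utilities can absorb. An accounting identity then bounds the loss of \emph{any} response which is acceptable to all players, and we use that response to build the contract for Player $n+1$. The form of the payment comes from Sannikov \cite{Sannikov} and \cite{MY}, and the fees are a version of the menus of linear contracts of Laffont and Tirole \cite{LaffontTirole}. Diamond \cite{Diamond} and Laux \cite{Laux} showed that pooling projects relaxes limited liability. Here the pooling has to pass through $N$ layers of subcontracts.

Our first contribution concerns identical players with bounded efforts and a positive reservation utility. We show that the profit per player converges to the first best, at an explicit rate. It does not do so in a flat team paid on total output, so a large hierarchy is strictly more profitable than such a team.

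Second, when players may use outside funds to pay their subordinates, we prove a concavity inequality across three consecutive levels. For bounded efforts it makes the total loss bounded in $N$ once the reservation utility passes a threshold, which lies strictly below the first-best surplus.

Finally, in the quadratic example of \cite{MY}, again with outside funds, we find the exact order of the worst loss over all the behaviors that we allow. The matching lower bound uses players who do not optimize.

Section \ref{sec:setting} gives the model and the results. Section \ref{sec:one} adds one player to a hierarchy, and Section \ref{sec:hier} iterates this step. Section \ref{sec:fees} constructs the fees. Section \ref{sec:flat} treats the flat team, and Section \ref{sec:ex} the quadratic example.

\section{Problem Formulation}\label{sec:setting}

\subsection{Mathematical Setup}

We number the players from the bottom, which reverses the order in \cite{MY}. Fix $T,\sigma,w>0$ and a standard Brownian motion $B$. The outputs are
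\[X_0=\sigma B,\qquad X_n(t)=X_{n-1}(t)+\int_0^tA_n(u)\,du .\]
The effort $A_n$ is a bounded process with values in a set $\A$. It is progressively measurable for the augmented filtration $\F^{X_{n-1}}$, so that $\F^{X_n}\subseteq\F^{X_{n-1}}$. Effort $a$ costs $c(a)$ per unit time. We consider two settings.
\begin{itemize}
\item[(C)] $\A\subseteq[0,1]$ is compact and contains $0$ and $1$. The cost is continuous, vanishes at $0$ and is positive elsewhere, and $c(a)<a$ for some $a$. We put $I=[0,1]$.
\item[(Q)] $\A=\mathbb R$ and $c(a)=a^2/(4s)$ with $s>0$. We put $I=\mathbb R$.
\end{itemize}
For $z\in I$, define
\[h(z)=\max_{a\in\A}\{za-c(a)\},\qquad F(a,z)=h(z)-za+c(a)\ge0,\qquad d(a)=F(a,1).\]
Let $s=h(1)>0$, which agrees with the notation in (Q), and let $S=sT$. Let $a^*>0$ be the smallest zero of $d$. Integrals without limits run over $[0,T]$.

Let $\W$ be the law of $\sigma B$. A \emph{contract} is a Borel function $R\ge0$ on $C[0,T]$ with all exponential moments under $\W$. With $R_0=0$, the utility of Player $n$ is
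\[J_n=\E\Big[R_n(X_n)-R_{n-1}(X_{n-1})-\int c(A_n)\,dt\Big],\]
and the principal's profit is $\E[X_N(T)-R_N(X_N)]$. In the notation of \cite{MY}, $r^k=-c$ and $q^k(r)=-r$.

We use three standard facts \cite{Liptser}. An adapted process is \emph{elementary} if it is constant on the intervals of a finite deterministic grid.
\begin{itemize}
\item[(F1)] By Girsanov's theorem, the law of $X_n$ is equivalent to $\W$, and the $L^2(\W)$ norm of its density is bounded in terms of the bound on the drift. A bounded $\F^{X_n}$-progressive process $Z$ is a progressive functional of $X_n$. The integral $\int Z\,dX_n$ is then a Borel function of $X_n$ which does not depend on the efforts.
\item[(F2)] If $M$ is the optional projection of $A_1+\dots+A_n$ on $\F^{X_n}$, then $dX_n=M\,dt+\sigma\,d\hat B$ for an $\F^{X_n}$-Brownian motion $\hat B$.
\item[(F3)] Every bounded progressive $\A$-valued process is an $L^2$ limit of uniformly bounded elementary $\A$-valued processes. If $A_{n+1}$ is elementary, then $\F^{X_{n+1}}=\F^{X_n}$, by induction over the grid.
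\end{itemize}

\subsection{Economic Problem}

As in \cite{MY}, the chain is fixed and every player must obtain at least $w$. Since best responses in the nested problems need not exist, we describe behavior by the following recursive definition.

\begin{definition}
A \emph{plan} for Player $n$ is a tuple $\pi=(A_1,\dots,A_n;R_1,\dots,R_{n-1})$ whose restriction to Players $1,\dots,j$ belongs to $\B_j(R_j)$ for each $j<n$. A \emph{response rule} $\B$ assigns to each $n$ and each contract $R$ a set $\B_n(R)$ of plans for Player $n$ such that, with $R_n=R$,
\begin{enumerate}
\item[(i)] $J_n\ge w$ for every plan in $\B_n(R)$, and
\item[(ii)] $\B_n(R)\neq\emptyset$ whenever some plan gives $J_n>w$.
\end{enumerate}
Player $n$ \emph{accepts} $R$ if $\B_n(R)\ne\emptyset$. In the model \emph{with solvency}, only plans with $R_n(X_n)\ge R_{n-1}(X_{n-1})$ almost surely are allowed in $\B_n(R)$ and in (ii).
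\end{definition}

The main example is incentive compatibility. Let $\Phi_n(R)$ be the supremum of $J_n$ over the allowed plans. It is less than $+\infty$, by (F1) in setting (C) and by the entropy inequality in setting (Q). For any tolerance $\varepsilon>0$, which may depend on $n$, $N$ and $R$, the sets
\[\B_n(R)=\big\{\pi\text{ allowed}:\ J_n\ge\max\{w,\Phi_n(R)-\varepsilon\}\big\}\]
form a response rule. We may also break ties in any way, and take $\varepsilon=0$ whenever the supremum is attained.

The first-best profit is $N(S-w)$. Without limited liability it is reached by $R_n=X_n(T)-n(S-w)$. Summing the utilities shows that the profit falls short of it by
\begin{equation}\label{loss}
\sum_{j=1}^N\Big(\E\int d(A_j)\,dt+J_j-w\Big).
\end{equation}
The \emph{loss} $L_N(\B)$ is the infimum of \eqref{loss} over contracts $R_N$ and plans in $\B_N(R_N)$.

\subsection{Main Results}

Constants denoted by $C$ never depend on $n$, $N$ or the response rule.

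\begin{theorem}\label{thm:power}
Assume (C), with or without solvency. Let $\theta\in(0,1)$, and suppose that
\[\theta>\frac{a^*T}{a^*T+w}\qquad\text{or that $\A$ is finite.}\]
Then $L_N(\B)\le CN^\theta$ for every $N$ and every response rule $\B$.
\end{theorem}

\begin{theorem}\label{thm:bounded}
Assume (C), without solvency. There is $w_0<S$ such that, if $w>w_0$, then $L_N(\B)\le C$ for every $N$ and every response rule. We may take $w_0=0$ if $\A=\{0,1\}$. We may take $w_0=S/2$ if $\A=[0,1]$ and $c(a)=a^2/(4s)$ with $s\le1/2$.
\end{theorem}

For comparison, suppose that the principal, who still sees only total output, contracts with all players directly \cite{Holmstrom,Elie}. In this \emph{flat team}, each effort $A_i$ is a progressive functional of $X$. The law of $X$ is that of the weak solution of $dX=\sum_iA_i\,dt+\sigma\,dB$, and $J_i=\E[R_i(X)-\int c(A_i)\,dt]$. The shortfall from the first best is again \eqref{loss}.

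\begin{theorem}\label{thm:flat}
Assume (C). There are $b,\varepsilon>0$, independent of $N$, with the following property. If $J_i\ge w$ for all members of a flat team, and none can gain more than $\varepsilon$ by changing his effort, then \eqref{loss} is at least $bN$.
\end{theorem}

\begin{theorem}\label{thm:quad}
Assume (Q), without solvency. Up to positive factors independent of $N\ge2$,
\[\sup_{\B}L_N(\B)\asymp\sum_{n=1}^Nn^{-2w/(S+w)}\asymp
\begin{cases}N^{(S-w)/(S+w)},&w<S,\\ \log N,&w=S,\\ 1,&w>S.\end{cases}\]
\end{theorem}

\begin{remark}
Each upper bound is proved by constructing an accepted contract, depending on the rule, for which \emph{every} response satisfies the bound. These uniform bounds need $w>0$: when $w=0$, making no effort and paying nothing is a response rule, and its loss is $NS$. For optimizing players, we do not know what happens at $w=0$, or whether the growth in Theorem \ref{thm:quad} occurs.
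\end{remark}

\section{Contract for One Additional Player}\label{sec:one}

\subsection{Fee Schedules}

\begin{definition}
A \emph{fee schedule} is a continuous function $k:I\to\mathbb R$ such that, for some $\mu\in(0,1]$,
\[D(a,z):=k(z)-za+c(a)\ge\mu\,d(a)\qquad\forall a\in\A,\ z\in I.\]
Its \emph{markup} is $G=k-h$, so that $G\ge0$ and $D=F+G$. In setting (C), we call $k$ \emph{affordable} if $\eta:=w-T\max G>0$.
\end{definition}

A \emph{rate} is a bounded progressive $I$-valued functional $Z$ of the output. Given a rate and a number $\ell\ge0$, define
\[R[n,\ell,Z]=nw+\ell+\int Z\,dX_n-n\int k(Z)\,dt .\]
This is a contract whenever it is nonnegative. For $k=h$ and $\ell=0$ it is the payment in \cite{MY}, with $Z=-Y$.

\begin{lemma}\label{lem:account}
If Player $n$ is paid $R[n,\ell,Z]$, then under every plan
\begin{equation}\label{account}
\ell=\sum_{j=1}^n\Big(\E\int D(A_j,Z)\,dt+J_j-w\Big).
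\end{equation}
If this payment is an accepted contract, then $L_n(\B)\le\ell/\mu$. Moreover, the constant contract $n(w+1)=R[n,n+nTk(0),0]$ is always accepted.
\end{lemma}

\begin{proof}
The expected payment is $nw+\ell+\sum_j\E\int(ZA_j-k(Z))\,dt$. It also equals $\sum_j(J_j+\E\int c(A_j)\,dt)$, which proves \eqref{account}. The bound on $L_n$ follows from \eqref{loss}, since $D\ge\mu d$ and $J_j\ge w$. The last claim holds by induction: Player $n$ can offer $(n-1)(w+1)$ and make no effort, which is solvent and gives him $w+1$.
\end{proof}

\subsection{The Contract}

In setting (C), we say that $k$ satisfies condition $(\mathrm A_\theta)$ if there are Borel maps $\psi_n:I\to I$ with $|\psi_n(z)-z|\le1/n$ and
\begin{equation}\label{A}
nD(a,\psi_n(z))+G(\psi_n(z))\le(n+\theta)D(a,z)\qquad\forall a\in\A,\ z\in I,\ n\ge1.
\end{equation}
In words, after a small change of rate, a new player adds to \eqref{account} at most a fraction $\theta$ of what an average old player contributes.

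\begin{proposition}\label{prop:step}
Assume (C), with or without solvency, and let $k$ be affordable and satisfy $(\mathrm A_\theta)$. There is $n_0$, independent of the rule, such that the following holds for $n\ge n_0$. If Player $n$ accepts a contract $R[n,\ell,Z]$, then Player $n+1$ accepts a contract $R[n+1,\ell',Z']$ with
\[\ell'=(1+\theta/n)\ell+n^{-2}.\]
\end{proposition}

\begin{proof}
Write $R_n=R[n,\ell,Z]$. Fix a plan in $\B_n(R_n)$, with $M$ and $\hat B$ as in (F2), and define
\[\Lambda_t(z)=n\big(k(z)-k(Z_t)\big)-(z-Z_t)M_t+G(z).\]
Then $\Lambda(Z)=G(Z)$ and $|\Lambda|\le Cn$. We average \eqref{A} over $a=A_1,\dots,A_n$ and use \eqref{account}. Since $Z$ is $\F^{X_n}$-progressive, this gives
\begin{equation}\label{lam}
\E\int\Lambda(\psi_n(Z))\,dt\le\theta\ell/n .
\end{equation}

First, we choose the rate. Let $\tilde Z=\psi_n(Z)$ when $\Lambda(\psi_n(Z))\le\Lambda(Z)$, and $\tilde Z=Z$ otherwise. Let $\tau$ be the first time at which $\sigma\int_0^t(\tilde Z-Z)\,d\hat B=-\eta/2$. Put $Z'=\tilde Z$ before $\tau$ and $Z'=Z$ afterwards. Since $|\tilde Z-Z|\le1/n$, the exponential martingale inequality gives $\mathbb P(\tau\le T)\le e^{-\eta^2n^2/(8\sigma^2T)}$. Together with \eqref{lam}, we obtain
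\begin{equation}\label{lam2}
\Lambda(Z')\le\max G,\qquad \E\int\Lambda(Z')\,dt\le\theta\ell/n+Cne^{-n^2/C}.
\end{equation}

Next, we choose the effort $A$ of Player $n+1$. The largest maximizer in the definition of $h(z)$ is a monotone function of $z$. Hence, by (F3), for any $\varepsilon>0$ there is an elementary $\F^{X_n}$-adapted effort $\tilde A$ with $\E\int F(\tilde A,Z')\,dt\le\varepsilon$. Refine its grid to a mesh of at most $\eta/(4\max F)$. Let $A=\tilde A$ up to the first grid time at which $\int_0^tF(\tilde A,Z')\,du\ge\eta/4$, and let $A=1$ afterwards. We have $za-h(z)\ge-F(a,z)$ and $z-h(z)\ge0$. These inequalities and Markov's inequality give
\begin{equation}\label{eff}
\int\big(Z'A-h(Z')\big)\,dt\ge-\eta/2,\qquad \E\int F(A,Z')\,dt\le C\varepsilon .
\end{equation}

The effort $A$ is elementary, so $Z'$ is a progressive functional of $X_{n+1}$. Let $R_{n+1}=R[n+1,\ell',Z']$. If Player $n+1$ offers $R_n$ and exerts $A$, then
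\[R_{n+1}-R_n=w+\ell'-\ell+\sigma\int(Z'-Z)\,d\hat B-\int\Lambda(Z')\,dt+\int\big(Z'A-h(Z')\big)\,dt .\]
By \eqref{lam2}, \eqref{eff} and the choice of $\tau$, this is at least $w-T\max G-\eta=0$. Thus the plan is solvent, and $R_{n+1}\ge0$ holds $\W$-almost surely by (F1). Taking expectations and subtracting the cost of effort,
\[J_{n+1}=w+\ell'-\ell-\E\int\big(\Lambda(Z')+F(A,Z')\big)\,dt\ge w+n^{-2}-Cne^{-n^2/C}-C\varepsilon .\]
This exceeds $w$ for $n$ large and $\varepsilon$ small, so $R_{n+1}$ is accepted.
\end{proof}

\subsection{Concavity in the Number of Players}

In this subsection there is no solvency constraint, and either (C) or (Q) holds. For a plan $\pi$ for Player $n$ and a rate $Z$, evaluated on $X_n$, put
\[\LL_n(\pi,Z)=\sum_{j\le n}\E\int D(A_j,Z)\,dt+\sum_{j<n}(J_j-w),\qquad \ell_n=\inf_{\pi,Z}\LL_n(\pi,Z).\]
Let $\lambda_n=\ell_n-\ell_{n-1}$ for $n\ge2$. By Lemma \ref{lem:account}, $0\le\ell_n\le n+nTk(0)$.

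Let $z(u)$ be the largest maximizer of $zu-k(z)$ on $I$. In setting (Q) we only use a strictly convex quadratic $k$, for which $z(u)$ is affine. We call $z$ \emph{active} if $z=z(u)$ for some $u$ in the convex hull of $\A$. The rate enters $\LL_n$ only through $\E\int(nk(Z)-ZM)\,dt$, so $Z=z(M/n)$ minimizes $\LL_n(\pi,\cdot)$.

We say that $k$ satisfies condition $(\mathrm B_\gamma)$ if there is $\nu\ge0$ with the following property. For every $n\ge4$ and every active $z$, the points $z^\pm=z\pm\nu(1-z)/n$ lie in $I$, and
\begin{equation}\label{B}
n\big[k(z^+)+k(z^-)-2k(z)\big]+G(z^+)-G(z^-)\le-\frac\gamma nG(z).
\end{equation}

\begin{proposition}\label{prop:concave}
The sequence $\ell_n$ is nondecreasing. If Player $n$ accepts a contract $R[n,\ell_n+\rho,Z^0]$ with $\rho\ge0$, then
\begin{equation}\label{first}
\lambda_{n+1}\le\rho+(\ell_n+\rho)/n .
\end{equation}
If, in addition, $k$ satisfies $(\mathrm B_\gamma)$ and $n\ge4$, then
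\begin{equation}\label{second}
(1+\gamma/n)\lambda_{n+1}\le\lambda_n+(2+\gamma)\rho .
\end{equation}
\end{proposition}

\begin{proof}
We first remove a player. For $n\ge2$, a plan $\pi$ for Player $n$ restricts to a plan for Player $n-1$, and an $\F^{X_n}$-progressive rate $Z'$ is also $\F^{X_{n-1}}$-progressive. Since $D\ge G$ and $J_{n-1}\ge w$,
\begin{equation}\label{down}
\ell_{n-1}\le\LL_n(\pi,Z')-\E\int G(Z')\,dt .
\end{equation}
In particular, $\ell_{n-1}\le\ell_n$.

We next add a player. Let $\pi$ be a response to the accepted contract. Player $n+1$ may offer this contract and use an elementary effort that makes $\E\int F(A_{n+1},Z')\,dt$ arbitrarily small. By (F3), $Z'$ remains a rate at level $n+1$. Hence
\begin{equation}\label{up}
\ell_{n+1}\le\LL_n(\pi,Z')+(J_n-w)+\E\int G(Z')\,dt .
\end{equation}

Now let $Z=z(M/n)$ and $g=\E\int G(Z)\,dt$. By \eqref{account} and the optimality of $Z$,
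\[ng\le\LL_n(\pi,Z)\le\LL_n(\pi,Z)+(J_n-w)\le\ell_n+\rho .\]
Then \eqref{up} with $Z'=Z$ gives $\lambda_{n+1}\le\rho+g$, and \eqref{first} follows. Finally, add \eqref{up} for $Z^+$ to \eqref{down} for $Z^-$. The terms linear in $Z^\pm-Z$ cancel, and \eqref{B} gives
\[\ell_{n+1}+\ell_{n-1}\le2(\ell_n+\rho)-\gamma g/n .\]
Substituting $g\ge\lambda_{n+1}-\rho$ proves \eqref{second}.
\end{proof}

\section{Contract for Principal-Agent Hierarchy}\label{sec:hier}

\begin{proposition}\label{prop:iterate}
Assume (C), and let $k$ be an affordable fee schedule.
\begin{enumerate}
\item If $k$ satisfies $(\mathrm A_\theta)$, then $L_N(\B)\le CN^\theta$, with or without solvency.
\item If $k$ satisfies $(\mathrm B_\gamma)$, then $L_N(\B)\le C\sum_{n\le N}n^{-\gamma}$, without solvency.
\end{enumerate}
\end{proposition}

\begin{proof}
The constant contracts of Lemma \ref{lem:account} cover any bounded range of $N$. For the first claim, start from the constant contract at level $n_0$ and iterate Proposition \ref{prop:step}. Since $\prod_{n<N}(1+\theta/n)\le CN^\theta$, Player $N$ accepts some $R[N,\ell,Z]$ with $\ell\le CN^\theta$. Lemma \ref{lem:account} gives the claim.

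For the second claim, let $\rho_n=e^{-n}$. Choose a plan $\pi$ whose optimal rate $Z=z(M/n)$ has $\LL_n(\pi,Z)<\ell_n+\rho_n/2$, and define
\[V_t=n\big(w-Tk(0)\big)+\ell_n+\rho_n+\int_0^tZ\,dX_n-n\int_0^t\big(k(Z)-k(0)\big)\,du .\]
Since $k(0)=G(0)$, we have $V_0\ge n\eta$. The $\F^{X_n}$-drift of $V$ is nonnegative, because $0$ is a competitor in the definition of $z(M/n)$. Thus the first zero $\tau$ of $V$ satisfies $\mathbb P(\tau\le T)\le e^{-\eta^2n^2/(2\sigma^2T)}$.

Let $Z^0=Z1_{[0,\tau)}$. Then $R[n,\ell_n+\rho_n,Z^0]=V_{T\wedge\tau}\ge0$. For all $n$ beyond some $n_0\ge4$ which does not depend on the rule,
\[\LL_n(\pi,Z^0)\le\LL_n(\pi,Z)+Cne^{-n^2/C}<\ell_n+\rho_n .\]
By \eqref{account}, $\pi$ gives $J_n>w$, so this contract is accepted.

Put $p_n=\prod_{j<n}(1+\gamma/j)\asymp n^\gamma$. Then \eqref{second} reads
\begin{equation}\label{telescope}
p_{n+1}\lambda_{n+1}\le p_n\lambda_n+(2+\gamma)p_n\rho_n .
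\end{equation}
Since $\lambda_{n_0}\le\ell_{n_0}\le C$ and $\sum p_n\rho_n<\infty$, we obtain $\lambda_n\le Cn^{-\gamma}$. The claim follows from $L_N(\B)\le(\ell_N+\rho_N)/\mu$.
\end{proof}

\section{Details on Fee Schedules}\label{sec:fees}

We now prove Theorems \ref{thm:power} and \ref{thm:bounded} by constructing schedules to which Proposition \ref{prop:iterate} applies. Throughout, (C) holds and $\zeta=1-z$.

\subsection{Arbitrary Costs}

\begin{lemma}\label{lem:general}
If $a^*T/(a^*T+w)<\theta<1$, some affordable fee schedule satisfies $(\mathrm A_\theta)$.
\end{lemma}

\begin{proof}
Let $\delta=1-\theta$ and $y=a^*-a$, and put $H(\zeta)=\max_a\{\zeta y-d(a)\}$. On $[0,\infty)$ this function is convex, nonnegative and $a^*$-Lipschitz, and $H(0)=0$. Also $h(z)=s-a^*\zeta+H(\zeta)$. Define
\[k(z)=s-a^*\zeta+H(\zeta/\theta).\]
Then $G(z)=H(\zeta/\theta)-H(\zeta)\le a^*\delta/\theta<w/T$, and
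\[D(a,z)=d(a)+H(\zeta/\theta)-\zeta y .\]
The definition of $H$ gives $\zeta y\le\theta\,(d(a)+H(\zeta/\theta))$. Therefore $D\ge\delta d$ and $\delta\zeta y\le\theta D$.

Let $\psi_n(z)=1-\zeta'$, where $\zeta'=n\zeta/(n+\delta)$. Since $(n+1)\zeta'/\theta=n\zeta/\theta+\zeta'$, convexity gives $(n+1)H(\zeta'/\theta)-H(\zeta')\le nH(\zeta/\theta)$. Hence
\[nD(a,\psi_n(z))+G(\psi_n(z))\le nD(a,z)+\frac{n}{n+\delta}\,\delta\zeta y\le(n+\theta)D(a,z).\qedhere\]
\end{proof}

\subsection{Finitely Many Effort Levels}

\begin{lemma}\label{lem:finite}
If $\A$ is finite and $0<\theta<1$, some affordable fee schedule satisfies $(\mathrm A_\theta)$.
\end{lemma}

\begin{proof}
The function $h$ is affine between knots $0=z_0<\dots<z_m=1$. Let $g(t)=\varepsilon e^{-t}$ with $0<\varepsilon<w/T$. Starting from $x(0)=0$, solve
\[\dot x=\theta\min\{x-z_i+g(t),\,1-x\}\qquad\text{while }x\in[z_i,z_{i+1}).\]
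The solution increases strictly with speed at most $1$. It passes each interior knot in finite time and tends to $1$ without reaching it. Define $G(x(t))=g(t)$, $G(1)=0$ and $k=h+G$. Then $G$ is continuous and $T\max G<w$.

On each piece, $F(a,\cdot)$ is affine and nonnegative. On the right half of the last piece this gives $F(a,z)\ge d(a)/2$. Elsewhere, $G$ is bounded away from zero. Hence $D\ge\mu d$ for some $\mu>0$.

For the same reason, $(z-z_i)\partial_zF\le F$ on the $i$-th piece. Since also $\partial_zF\le1$, we have
\[\frac{d}{du}F(a,x(u))\le\theta\big(F(a,x(u))+g(t)\big)\qquad\text{for a.e. }u\ge t .\]
For $z=x(t)$, let $\psi_n(z)=x(t+\log(1+1/n))$, and let $\psi_n(1)=1$. Then $(n+1)G(\psi_n(z))=nG(z)$, and Gronwall's inequality gives
\[nD(a,\psi_n(z))+G(\psi_n(z))=n\big[F(a,\psi_n(z))+G(z)\big]\le n(1+1/n)^\theta D(a,z)\le(n+\theta)D(a,z).\qedhere\]
\end{proof}

Theorem \ref{thm:power} follows from Lemmas \ref{lem:general} and \ref{lem:finite} and Proposition \ref{prop:iterate}.

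\subsection{Sufficient Conditions for a Bounded Loss}

We first record a quadratic computation, which we use twice.

\begin{lemma}\label{lem:quad}
Let $c(a)=a^2/(4s)$, $h(z)=sz^2$, $\delta\in(0,1)$ and $p=1-\delta$. Put
\[k_\delta(z)=s\delta+s(z-\delta)^2/p .\]
Then $G(z)=s\delta\zeta^2/p$ and $D\ge\delta d$. Furthermore, \eqref{B} holds with equality for all real $z$, with $\nu=\delta$ and $\gamma=2\delta$.
\end{lemma}

\begin{proof}
The formula for $G$ follows by expansion. The inequality $s(z-\delta)^2/p\ge(z-\delta)a-pc(a)$ gives $D\ge\delta d$. With $\xi=\delta\zeta/n$, the left side of \eqref{B} equals $(2sn\xi^2-4s\delta\zeta\xi)/p=-2\delta G(z)/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bounded}]
It suffices to find an affordable schedule satisfying $(\mathrm B_\gamma)$ with $\gamma>1$.

For a general cost, $h'(1-)=a^*$. Choose $\zeta_0\in(0,1/2]$ with $h'\ge a^*/2$ a.e. on $[1-2\zeta_0,1]$. Let $\beta=a^*/12$ and
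\[k(z)=s-\frac{\beta}{2\zeta_0}\big[\zeta_0^2-(\zeta_0-\zeta)_+^2\big].\]
Then $0\le k'\le\beta$ and $k''\le\beta/\zeta_0$. The markup is nonincreasing, $G(1)=0$, and $G'\le-5\beta$ on $[1-2\zeta_0,1]$. Thus $10\beta\zeta_0\zeta\le G(z)\le s-h(z)\le a^*\zeta$. Since $d(a)\le F(a,z)+\zeta$, the function $k$ is a fee schedule. It is affordable when
\[w>w_0:=Tk(0)=S-T\beta\zeta_0/2 .\]
As $k$ is constant on $[0,1-\zeta_0]$, every active $z$ has $\zeta\le\zeta_0$. With $\nu=4$ and $n\ge4$, the points $z^\pm$ lie in $[1-2\zeta_0,1]$. The left side of \eqref{B} is then at most
\[\frac{16\beta\zeta}{n}-\frac{40\beta\zeta}{n}=-\frac{2a^*\zeta}{n}\le-\frac2nG(z),\]
so $(\mathrm B_2)$ holds.

If $\A=\{0,1\}$, take $k(z)=\max\{z-c(1),\varepsilon\}$ with $0<\varepsilon<\min\{s,w/T\}$. Then $0\le G\le\varepsilon$ and $D\ge\varepsilon d$. The markup vanishes at every active $z$, so $(\mathrm B_2)$ holds with $\nu=0$.

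In the quadratic case with $w>S/2$, choose $1/2<\delta<\min\{1,w/S\}$ and put $k(z)=k_\delta(\max\{z,\delta\})$. Then $\max G=s\delta<w/T$. The bound $D\ge\delta d$ persists because efforts are nonnegative. Every active $z$ lies in $[\delta,1]$, and $z^\pm\in I$ for $\nu=\delta$. The left side of \eqref{B} is increasing in $k(z^-)$, and $k(z^-)\le k_\delta(z^-)$. Hence Lemma \ref{lem:quad} gives $(\mathrm B_{2\delta})$.
\end{proof}

\section{Comparison with a Flat Team}\label{sec:flat}

In a flat team, each member must carry the noise on his own continuation value.

\begin{proof}[Proof of Theorem \ref{thm:flat}]
A member with $J_i>w+1$ contributes at least $1$ to \eqref{loss}. Fix a member with $J_i\le w+1$, write $A=A_i$, and let $Q$ be the law of $X$. By martingale representation under $Q$,
\[Y_t:=\E^Q\Big[R_i-\int c(A)\,du\ \Big|\ \F^X_t\Big]=J_i+\sigma\int_0^tZ\,dB .\]
Since $R_i\ge0$, we have $Y-J_i\ge-K$, where $K=w+1+T\max c$.

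Let $m=\min_\A(c+d)>0$ and $v=\sigma^2m^2T/9$. Write $Y-J_i$ as a time-changed Brownian motion. This Brownian motion falls below $-K$ before time $v$ with a probability $q>0$ that does not depend on $N$. On that event, $\langle Y\rangle_T<v$, and therefore $\int|Z|\,dt\le mT/3$.

Let $\Delta=\int(c(A)-ZA)^+dt$. Suppose that the member makes no effort whenever $ZA<c(A)$, and let $Q'$ be the resulting law. By Girsanov's theorem his gain is $\E^{Q'}\Delta$, which is thus at most $\varepsilon$. The drift changes by at most $1$, so the Cauchy--Schwarz and Markov inequalities give
\[Q(\Delta>mT/3)\le e^{T/(2\sigma^2)}\sqrt{3\varepsilon/(mT)}.\]
Choose $\varepsilon$ so that this is at most $q/2$. Since $\int c(A)\,dt\le\int|Z|\,dt+\Delta$, we have $\int d(A)\,dt\ge mT/3$ with probability at least $q/2$. We may therefore take $b=\min\{1,qmT/6\}$.
\end{proof}

\section{Example: Quadratic Utilities}\label{sec:ex}

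We now prove Theorem \ref{thm:quad}. Assume (Q), without solvency, and put
\[\delta=\frac{w}{S+w},\qquad p=\frac{S}{S+w},\qquad \gamma=2\delta,\qquad\kappa=\frac{2s}{\sigma^2}.\]

\subsection{The Upper Bound}

We use the schedule $k=k_\delta$ of Lemma \ref{lem:quad}, for which $Tk(0)=w$. In place of stopping the payment at zero, we truncate it smoothly. Let $\kappa_n=n\kappa/p$ and $\rho_n=2\kappa_n^{-1}e^{-\kappa_n\ell_n}$.

\begin{lemma}\label{lem:soft}
For every $n\ge1$, Player $n$ accepts some contract $R[n,\ell_n+\rho_n,Z^0]$.
\end{lemma}

\begin{proof}
Let $f(v)=\kappa_n^{-1}\log(1+e^{\kappa_nv})$, so that $f(v)>\max\{v,0\}$ and $f(\ell_n)\le\ell_n+\rho_n/2$. Choose $\ell>\ell_n$ with $f(\ell)\le\ell_n+\rho_n$, and then $\pi$ and $Z$ with $\LL_n(\pi,Z)<\ell$. Define
\[V_t=\ell+\int_0^tZ\,dX_n-n\int_0^t\big(k(Z)-k(0)\big)\,du,\qquad \chi=f'(V),\qquad Z^0=\chi Z .\]
Then $V_T=R[n,\ell,Z]$. We have $f''(V)=\kappa_n\chi(1-\chi)$ and
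\[\chi\big(k(Z)-k(0)\big)-\big(k(Z^0)-k(0)\big)=s\chi(1-\chi)Z^2/p .\]
Since $\sigma^2\kappa_n/2=ns/p$, It\^o's formula gives $df(V)=Z^0dX_n-n(k(Z^0)-k(0))\,dt$. Therefore
\[R[n,\ell_n+\rho_n,Z^0]\ge f(V_T)>\max\{R[n,\ell,Z],0\}.\]
By \eqref{account}, $\pi$ gives $J_n>w$ under $R[n,\ell,Z]$, and hence also under this larger payment.
\end{proof}

If $\ell_N\le1$ or $N\le3$, then $L_N(\B)\le(\ell_N+\rho_N)/\delta\le C$. Otherwise, let $n_1$ be the first index $n\ge4$ with $\ell_n>1$. Then $\ell_{n_1-1}\le C$, and $\rho_n\le C/n$ for all $n$. So \eqref{first} gives $\lambda_{n_1}\le C/n_1$. For $n\ge n_1$, monotonicity gives $\ell_n>1$, and thus $\rho_n\le Ce^{-n/C}$. Summing \eqref{telescope} from $n_1$,
\[\lambda_n\le C\big(n_1^{\gamma-1}+1\big)n^{-\gamma}\qquad(n\ge n_1).\]
If $\gamma\le1$, the right side is at most $Cn^{-\gamma}$. If $\gamma>1$, its sum over $n\ge n_1$ is at most $C$. In both cases $L_N(\B)\le(\ell_N+\rho_N)/\delta\le C\sum_{n\le N}n^{-\gamma}$.

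\subsection{The Lower Bound}

We construct a rule under which each player insists on some inefficiency in the chain that he heads. Let $m_1=1$, and $m_n=n/p+n^p$ for $n\ge2$. Given $b_1>0$, define $b_n$ recursively by
\[\Sigma_n:=b_1+\dots+b_n=m_nb_n,\qquad\text{and put}\qquad K_n=b_1^2+\dots+b_n^2 .\]
Then $b_n/b_{n-1}=m_{n-1}/(m_n-1)\le1$. Moreover, $\log(\Sigma_n/\Sigma_{n-1})=p/n+O(n^{p-2})$. Hence
\[b_n\asymp b_1n^{-\delta},\qquad K_n\asymp b_1^2\sum_{j\le n}j^{-\gamma}.\]
We take $b_1$ so small that $b_1^2<S/2$ and $K_n\le Sn^p$ for all $n$. One further smallness condition appears below.

Write $A_j=a^*(1-y_j)$, where $a^*=2s$, so that $d(A_j)=sy_j^2$ and $c(A_j)=s(1-y_j)^2$. Let $\|y\|^2=s\,\E\int y^2dt$ and $e_j=\|y_j\|^2$. Define recursively
\[\B_n(R)=\{\text{plans for Player $n$ with }J_n\ge w\text{ and }e_1+\dots+e_n>K_n\}.\]
By \eqref{loss}, $L_N(\B)\ge K_N$. The next proposition therefore completes the proof of Theorem \ref{thm:quad}.

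\begin{proposition}
If $b_1$ is small enough, then $\B$ is a response rule.
\end{proposition}

\begin{proof}
Only (ii) needs proof. Fix $n$ and $R$. A \emph{profile} is an $n$-tuple $A$ of bounded $\F^B$-progressive efforts. Put
\[U(A)=\E\Big[R(X_n)-\sum_{j\le n}\int c(A_j)\,dt\Big].\]
For a plan, $U=J_1+\dots+J_n$. We begin with two observations.

First, $U$ and the $e_j$ are continuous along uniformly bounded, $L^2$-convergent sequences of profiles. For the term $R(X_n)$, the convergence holds in $L^1$: approximate $R$ in $L^2(\W)$ by bounded continuous functions and use the density bound in (F1). Consequently, $\B_n(R)\ne\emptyset$ as soon as some profile satisfies
\begin{equation}\label{goal}
U>nw,\qquad e_1+\dots+e_j>K_j\quad(j\le n).
\end{equation}
Indeed, we may take this profile to be elementary, so that $\F^{X_j}=\F^B$ for all $j$. The constant contracts $R_j=jw+\sum_{i\le j}\E\int c(A_i)\,dt$, $j<n$, then make it a plan in $\B_n(R)$.

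Second, any convex combination of the vectors $(U,e_1,\dots,e_n)$ of two profiles is a limit of such vectors. To see this, make no effort before time $t_0$. Afterwards, follow one profile or the other according to an event in $\F^B_{t_0}$ with the required probability. As $t_0\to0$, the claim follows from the continuity above and Blumenthal's zero-one law. It is therefore enough to obtain \eqref{goal} for a convex combination.

\emph{The case $n\ge2$.} Suppose that a plan with efforts $A$ gives $J_n>w$. Then $U(A)>nw$, and $e_1+\dots+e_j>K_j$ for $j<n$. We may assume that $\sum_{j\le n}e_j\le K_n$, since otherwise the plan itself lies in $\B_n(R)$. Put
\[x=\sum_{j\le n}y_j,\qquad r=\|x\|^2/\Sigma_n^2,\qquad v_j=b_j/b_n,\qquad\Delta=K_n-b_n\Sigma_n .\]
The weights $1-1/v_j$ are nonincreasing in $j$ and vanish at $j=n$. Summation by parts and the Cauchy--Schwarz inequality give, respectively,
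\[\sum_je_j(1-1/v_j)\ge\sum_jb_j^2(1-1/v_j)=\Delta,\qquad\sum_je_j/v_j\ge r\,b_n\Sigma_n .\]
Adding these, we find $\sum_je_j\ge rK_n+(1-r)\Delta$. As $\Delta<K_n$, this also shows that $r\le1$.

Consider the profile $A'$ with $y'_j=b_jx/\Sigma_n$. It has the same output $X_n$ as $A$, so
\[e'_j=rb_j^2,\qquad U(A')=U(A)+\sum_je_j-rK_n>nw+(1-r)\Delta .\]
Consider also the constant profile $A''$ with $y''_j=v_j$, and let $r''=S/b_n^2>1$. Then $e''_j=r''b_j^2$. Since $R\ge0$ and $S(m_n-n)=nw+Sn^p\ge nw+\Delta$,
\[U(A'')\ge-S\sum_j(v_j-1)^2=S(m_n-n)-r''\Delta\ge nw+(1-r'')\Delta .\]
Take the convex combination of $A'$ and $A''$ in which $r$ and $r''$ average to $1$. It puts positive weight on $A'$, so it has $U>nw$ and $e_j=b_j^2$ for every $j$. Slightly more weight on $A''$ gives \eqref{goal}.

\emph{The case $n=1$.} Let $\Phi=\sup U>w$. If $\Phi>2w$, combine an effort having $U>2w$ with zero effort, in equal proportions. This gives $U>w$ and $e_1\ge S/2>b_1^2$.

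Now let $\Phi\le2w$. The Bou\'e--Dupuis formula \cite{Boue} states that $\Phi=\kappa^{-1}\log\int e^{\kappa R}d\W$ for bounded Borel $R$, and bounded controls suffice in the supremum \cite[Chapter 8]{Budhiraja}. It extends to $R\ge0$ by monotone convergence. Hence $Q^*=e^{\kappa(R-\Phi)}\W$ is a probability measure, and $Q^*\ge e^{-2\kappa w}\W$.

Let $Q$ be the law of $X_1$ under an effort $A_1$, and let $Q^1$ be its law under the constant effort $a^*$. Girsanov's theorem bounds the relative entropies by $\mathrm{Ent}(Q|\W)\le\kappa\,\E\int c(A_1)\,dt$ and $\mathrm{Ent}(Q|Q^1)\le\kappa e_1$. The first bound gives $\mathrm{Ent}(Q|Q^*)\le\kappa(\Phi-U)$.

Choose $E=\{X_1(T)<-\xi\}$ with $\xi$ so large that $\beta:=e^{-2\kappa w}\W(E)-Q^1(E)>0$. This choice does not depend on $R$. By Pinsker's inequality,
\[\beta\le Q^*(E)-Q^1(E)\le\sqrt{\kappa(\Phi-U)/2}+\sqrt{\kappa e_1/2}.\]
Every effort with $U$ close enough to $\Phi$ thus has $U>w$ and $e_1>\beta^2/\kappa$. This is \eqref{goal}, provided that $b_1^2\le\beta^2/\kappa$.
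\end{proof}

\end{document}
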